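\documentclass[12pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm, enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\xvec}{\bm{x}}
\newcommand{\xmat}{\bm{X}}
\newcommand{\bvec}{\bm{\beta}}
\newcommand{\tvec}{\bm{\theta}}
\newcommand{\uvec}{\bm{u}}
\newcommand{\vvec}{\bm{v}}
\newcommand{\Zvec}{\bm{Z}}
\newcommand{\Wvec}{\bm{W}}
\newcommand{\Uvec}{\bm{U}}
\newcommand{\Dvec}{\bm{\Delta}}
\newcommand{\Cmat}{\mathbf{C}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Jset}{\mathcal{J}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Bset}{\mathcal{B}}
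\newcommand{\Eset}{\mathcal{E}}
\newcommand{\Gset}{\mathcal{G}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lasso}{\mathrm{lasso}}
\newcommand{\oracle}{\mathrm{oracle}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of the Chi-Square Approximation for Partial Penalized Tests of High Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of \citet{Jacobson2024} states that the partial penalized Wald, score, and likelihood ratio statistics of a high dimensional generalized linear model, computed by two steps of local linear approximation, are approximately chi-square.
We give a short, self-contained proof.
In suitable coordinates the oracle loss is a cumulant generating function minus a linear term.
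One bound on the Hessian of that function locates the oracle estimators, reduces all three statistics to the same squared distance, and determines the distribution of that distance.
No multivariate central limit theorem is used, and the Lyapunov condition of the original theorem is not needed.
The original statement requires one correction.
When the number $r$ of constraints diverges, it is false for an arbitrary consistent estimator of the dispersion.
We prove it when the error of that estimator is $o_p(r^{-1/2})$ and show that this rate is sharp.
The condition is the original one for bounded $r$, and it holds for every choice of dispersion estimator made in the original paper.
\end{abstract}

\section{Introduction}

A regression with more predictors than observations is often fitted to answer a question about a few prespecified coefficients $\bvec^*_{\Mset}$.
For generalized linear models (GLMs), \citet{Shi2019} test a hypothesis $\Cmat\bvec^*_{\Mset}=\bm t$ by placing a folded-concave penalty on the other coefficients only, fitting the model with and without the constraint, and forming the Wald, score, or likelihood ratio statistic.
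Their theory concerns particular local minimizers of a non-convex objective.
\citet{Jacobson2024} treats estimators that can be computed, namely those given by two steps of the local linear approximation (LLA) of \citet{Zou2008}, started from the lasso.
The main result of that paper, its Theorem 5.2, is a uniform noncentral chi-square approximation for the three statistics, in which the number $r$ of constraints may diverge.

The proof given there first shows that the LLA solutions equal oracle estimators with high probability.
It then derives asymptotic linear representations of the oracle estimators, expands each statistic separately, and applies the Berry--Esseen bound for convex sets of \citet{Bentkus2005} under a Lyapunov condition.
It also imports results from \citet{Bach2010}, \citet{Negahban2012}, and \citet{Shi2019}.
Recent extensions to streaming data \citep{Ham2026} and to quantile regression \citep{Jacobson2026} likewise pass through strong oracle results and linear representations.
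We know of no earlier simplification of the proof.

In this paper we replace most of that argument by a single estimate.
After an affine change of variables, the oracle loss is $\Lambda(\tvec)-\tvec'\Zvec$, where $\Zvec$ is the standardized score and $\Lambda$ is nonrandom.
The mean value theorem shows that $\nabla^2\Lambda$ is close to the identity on a large ball.
We use this fact twice.
First, $\nabla^2\Lambda$ is the curvature of the loss, so the oracle estimators are nearly orthogonal projections of $\Zvec$, and each statistic is nearly the squared distance $D^2$ from $\Zvec$ to the null hypothesis.
Second, $\Lambda$ is the cumulant generating function of $\Zvec$, so the distribution of $D^2$ can be found by evaluating one double integral in both orders.
The outside results we need are Bernstein's inequality, Banach's fixed point theorem, and basic facts about weak convergence on the real line.
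The Lyapunov condition plays no role.

One point of the original statement has to be corrected.
It asks only that the dispersion estimator $\hat\phi$ be consistent, and with that hypothesis it is false when $r\to\infty$.
We assume $\sqrt r(\hat\phi-\phi^*)=o_p(1)$ and show that no slower rate suffices.
This changes nothing when $r$ is bounded, when the dispersion is known, or when it is estimated as in \citet{Jacobson2024}.
Every other hypothesis is kept or weakened, and the conclusion is the same.

Several of our ingredients are borrowed.
The convexity argument for an LLA step is due to \citet{Fan2014}, and its constrained form to \citet{Jacobson2024}.
We bound the lasso error through the symmetrized Bregman divergence, as do \citet{Huang2012}.
Likelihood theory for exponential families of growing dimension goes back to \citet{Portnoy1988}, and expansions of the likelihood ratio on the square root scale appear in \citet{Spokoiny2012}.
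Linearizing a squared norm by a Gaussian integral is a standard way to obtain tail bounds \citep{Hsu2012}, and \citet{Spokoiny2013} use a truncated form of it.
The work closest to our distributional step is \citet{Spokoiny2023}, which compares the exponential moments of a squared norm with their Gaussian values, for a sub-Gaussian vector whose cumulant generating function has small third and fourth derivatives.
Our score need not be sub-Gaussian, as Poisson regression shows.
We therefore truncate both variables of integration and control the second truncation by Cram\'er's change of measure.
For quantitative central limit theorems on Euclidean balls, with applications to likelihood ratios, see \citet{Naumov2026}.

Section \ref{sec:tests} defines the tests and the algorithms.
Section \ref{sec:oracle} lists the assumptions, states the Hessian bound, and deduces the strong oracle property.
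Section \ref{sec:asymptotics} leads to the main result, Theorem \ref{thm:main}, and Section \ref{sec:conclusion} concludes.
Appendix \ref{sec:proofs} contains the proofs leading to the theorem, and Appendix \ref{sec:dispersion} examines the condition on $\hat\phi$.

\subsection*{Notation}
A prime on a vector or matrix denotes its transpose.
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_1$ for the $\ell_1$-norm of a vector, $\norm{\cdot}_{\max}$ for the largest absolute entry, and $\norm{\cdot}_\infty$ for the largest absolute row sum.
Index sets used as subscripts select subvectors, submatrices, and partial derivatives.
For an event $\Gset$, $\E[\xi;\Gset]$ is the expectation of $\xi$ times the indicator of $\Gset$.
For positive sequences, $a_n\simeq b_n$ means $a_n/b_n\to1$.
Constants in $O(\cdot)$ and $o(\cdot)$ are nonrandom, and finite sample statements are made for all $n$ beyond a nonrandom threshold.

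\section{Partial Penalized Tests and LLA Algorithms}\label{sec:tests}

The design $\xmat=[x_{ij}]\in\reals^{n\times p}$ is fixed, with rows $\xvec_i'$ and columns $\xmat_j$.
The responses $y_i$ are independent, with densities
\[
\exp\left\{\frac{y\,\xvec_i'\bvec^*-b(\xvec_i'\bvec^*)}{\phi^*}\right\}c(y)
\]
from a fixed nondegenerate exponential family whose canonical parameter ranges over $\reals$.
In particular $\phi^*>0$, $b$ is smooth, and $b''>0$.
The loss is
\[
\ell_n(\bvec)=\frac1n\sum_{i=1}^n\{b(\xvec_i'\bvec)-y_i\xvec_i'\bvec\}.
\]
We test $\mathrm H_0:\Cmat\bvec^*_{\Mset}=\bm t$, where $\Mset=\{1,\dots,m\}$ and $\Cmat\in\reals^{r\times m}$ has rank $r\ge1$.
The subscript $k=0$ refers to the reduced model, in which $\bvec$ is feasible if $\Cmat\bvec_{\Mset}=\bm t$.
The subscript $k=a$ refers to the full model, in which every $\bvec$ is feasible.

Of the folded-concave penalty $p_\lambda$ we use only that $p_\lambda'\ge0$ and that, for positive constants $a,a_1,a_2$,
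\begin{equation}\label{eqn:penalty}
p_\lambda'(x)\ge a_1\lambda\quad(0\le x\le a_2\lambda),
\qquad
p_\lambda'(x)=0\quad(x\ge a\lambda).
\end{equation}
Put $a_0=\min\{1,a_2\}$.
Both LLA algorithms start from $\hat\bvec_k^{(0)}=\hat\bvec^{\lasso}$, a minimizer of $\ell_n(\bvec)+\lambda_{\lasso}\norm{\bvec}_1$ over $\reals^p$.
For $q\ge1$, the iterate $\hat\bvec_k^{(q)}$ minimizes
\begin{equation}\label{eqn:lla}
\ell_n(\bvec)+\sum_{j\notin\Mset}w_j|\beta_j|,
\qquad w_j=p_\lambda'\big(|\hat\beta_{k,j}^{(q-1)}|\big),
\end{equation}
over the vectors feasible in model $k$.

Let $\hat\bvec_k=\hat\bvec_k^{(2)}$ be the two-step solution, let $\hat\Jset_k$ be the union of $\Mset$ and the support of $\hat\bvec_k$, and put $\widehat{\bm K}_k=\nabla^2_{\hat\Jset_k}\ell_n(\hat\bvec_k)$.
Given an estimator $\hat\phi$ of $\phi^*$, the Wald, score, and likelihood ratio statistics are
\begin{align*}
T_W&=n(\Cmat\hat\bvec_{a,\Mset}-\bm t)'\big\{\Cmat(\widehat{\bm K}_a^{-1})_{\Mset,\Mset}\Cmat'\big\}^{-1}(\Cmat\hat\bvec_{a,\Mset}-\bm t)/\hat\phi,\\
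T_S&=n\,\nabla_{\hat\Jset_0}\ell_n(\hat\bvec_0)'\,\widehat{\bm K}_0^{-1}\,\nabla_{\hat\Jset_0}\ell_n(\hat\bvec_0)/\hat\phi,\\
T_L&=2n\{\ell_n(\hat\bvec_0)-\ell_n(\hat\bvec_a)\}/\hat\phi.
\end{align*}
Where a minimizer or an inverse fails to exist, the statistics may be given any value.
The proofs show that this happens with probability tending to zero.

\section{Strong Oracle Results in Local Coordinates}\label{sec:oracle}

\subsection{Assumptions}

Let $\Aset$ be the support of $\bvec^*$, and put
\[
\tilde s=|\Aset|,\qquad \Sset=\Aset\setminus\Mset,\qquad s=|\Sset|,\qquad \Jset=\Mset\cup\Sset,\qquad d=s+m.
\]
Let $\bm K_n=\nabla^2_{\Jset}\ell_n(\bvec^*)$ and $e_i=y_i-b'(\xvec_i'\bvec^*)$.
Let $\mathcal N_0$ be the set of $\bvec$ that vanish off $\Jset$ and satisfy $\norm{\bvec-\bvec^*}\le\sqrt{d\log n/n}$.
We work in the high dimensional regime of \citet{Jacobson2024}, of which we need only
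\begin{equation}\label{eqn:regime}
p\to\infty,\qquad d=o(n^{1/3}).
\end{equation}
Each condition below is implied by the one with the same number in that paper.
\begin{enumerate}[label=(A\arabic*), start=3, leftmargin=3em]
\item\label{A3} $|\beta_j^*|>(a+1)\lambda$ for all $j\in\Sset$.
\item\label{A4} $\Cmat\bvec^*_{\Mset}=\bm t+\bm h_n$ with $\norm{\bm h_n}=O(\sqrt{r/n})$, and $\norm{(\Cmat\Cmat')^{-1}}=O(1)$.
\item\label{A5} $\sqrt{\max\{d,\log p\}/n}=o(\lambda)$.
\item\label{A6} The norms $\norm{\bm K_n}$, $\norm{\bm K_n^{-1}}$, and $\norm{[\nabla^2\ell_n(\bvec^*)]_{\Jset^c,\Jset}}_\infty$ are bounded, and for a constant $B_0$,
\[
\frac1n\sum_{i=1}^n|x_{ij}|\,|b'''(\xvec_i'\bvec)|\,(\xvec_{i,\Jset}'\vvec)^2\le B_0\norm{\vvec}^2
\qquad(1\le j\le p,\ \bvec\in\mathcal N_0,\ \vvec\in\reals^d).
\]
\item\label{A7} $\max_j\norm{\xmat_j}^2\le B_1n$ and $\norm{\xmat}_{\max}\le B_2\sqrt{n/\log p}$ for constants $B_1,B_2$.
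\item\label{A8} $M^2\E\big[\exp(|e_i|/M)-1-|e_i|/M\big]\le v_0/2$ for all $i$, for constants $M,v_0>0$.
\item\label{A9} $\uvec'\nabla^2\ell_n(\bvec^*)\uvec\ge\kappa\norm{\uvec}^2$ whenever $\norm{\uvec_{\Aset^c}}_1\le3\norm{\uvec_{\Aset}}_1$, where $\kappa>0$ may depend on $n$.
\item\label{A10} $|b'''|\le Kb''$ for a constant $K>0$.
\end{enumerate}
(The second bound in \ref{A7} is printed there as an equality but used as an inequality.)
The conditions on the tuning parameters are those of its Theorem 4.4 and Corollary 4.3, except that a larger $\lambda_{\lasso}$ is allowed.
For a constant $A>0$ with $A^2>16B_1v_0+8AB_2M$,
\begin{equation}\label{eqn:tuning}
\lambda_{\lasso}\ge\lambda_0:=A\sqrt{\frac{\log p}{n}},\qquad
20K\norm{\xmat}_{\max}\,\tilde s\,\lambda_{\lasso}\le\kappa,\qquad
5\sqrt{\tilde s}\,\lambda_{\lasso}\le a_0\kappa\lambda.
\end{equation}
All lemmas below assume \eqref{eqn:penalty}, \eqref{eqn:regime}, \ref{A3}--\ref{A10}, and \eqref{eqn:tuning}.
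We do not assume the original conditions (A1) and (A2), on the existence and uniqueness of the oracle estimators, or the Lyapunov condition
\begin{equation}\tag{A11}\label{A11}
\frac{r^{1/4}}{n^{3/2}}\sum_{i=1}^n\big(\xvec_{i,\Jset}'\bm K_n^{-1}\xvec_{i,\Jset}\big)^{3/2}\to0.
\end{equation}

\subsection{The loss as a cumulant generating function}

For $\tvec\in\reals^d$, let $\bvec(\tvec)$ vanish off $\Jset$ and satisfy $\bvec(\tvec)_{\Jset}=\bvec^*_{\Jset}+\sqrt{\phi^*/n}\,\bm K_n^{-1/2}\tvec$.
Define $F$, $\Zvec$, and $\Lambda$ by
\[
F(\tvec)=\frac{n}{\phi^*}\{\ell_n(\bvec(\tvec))-\ell_n(\bvec^*)\}=\Lambda(\tvec)-\tvec'\Zvec,
\qquad \Zvec=-\nabla F(\bm0).
\]
The responses enter $\ell_n$ only through a term linear in $\bvec$, so $\Lambda$ is nonrandom.
It satisfies $\Lambda(\bm0)=0$, $\nabla\Lambda(\bm0)=\bm0$, and
$\nabla^2\Lambda(\tvec)=\bm K_n^{-1/2}\nabla^2_{\Jset}\ell_n(\bvec(\tvec))\bm K_n^{-1/2}$.
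It is strictly convex, because $b''>0$ and $\xmat_{\Jset}$ has full column rank by \ref{A6}.

Let $\Pr_{\tvec}$ be the law of the responses when the coefficient vector is $\bvec(\tvec)$.
Its density with respect to the true law is $e^{-F(\tvec)}$.
Integrating this density and then differentiating in $\tvec$ gives
\begin{equation}\label{eqn:cgf}
\E e^{\tvec'\Zvec}=e^{\Lambda(\tvec)},\qquad
\E_{\tvec}\Zvec=\nabla\Lambda(\tvec),\qquad
\Cov_{\tvec}\Zvec=\nabla^2\Lambda(\tvec).
\end{equation}
In particular $\E\Zvec=\bm0$ and $\Cov\Zvec=\mathbf I_d$.

In these coordinates the feasible sets are $\Lset_a=\reals^d$ and $\Lset_0=\{\tvec:\Cmat\bvec(\tvec)_{\Mset}=\bm t\}$, an affine subspace of codimension $r$.
Let $\Pi_k$ be the orthogonal projection onto $\Lset_k$.
We recall that, for $\bm H$ positive definite and $\bm B$ of full row rank,
\begin{equation}\label{eqn:gls}
\min\{\vvec'\bm H\vvec:\bm B\vvec=\bm h\}=\bm h'(\bm B\bm H^{-1}\bm B')^{-1}\bm h.
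\end{equation}
This identifies the noncentrality parameter as a squared distance, which \ref{A4} and \ref{A6} bound:
\begin{equation}\label{eqn:nu}
\nu_n:=\frac n{\phi^*}\bm h_n'\big\{\Cmat(\bm K_n^{-1})_{\Mset,\Mset}\Cmat'\big\}^{-1}\bm h_n=\dist(\bm0,\Lset_0)^2=O(r).
\end{equation}

By \ref{A5} and \eqref{eqn:regime}, we can choose $\tau=\tau_n\to\infty$ so slowly that, with $R=\tau\sqrt d$,
\begin{equation}\label{eqn:tau}
\tau^2=o(\log n),\qquad R/\sqrt n=o(\lambda),\qquad R^3/\sqrt n\to0.
\end{equation}
Let $\Bset=\{\tvec:\norm{\tvec}\le R\}$.
On $\Bset$ we have $\norm{\bvec(\tvec)-\bvec^*}=O(R/\sqrt n)$, and hence $\bvec(\tvec)\in\mathcal N_0$.
The following is our basic estimate.

\begin{lemma}\label{lem:hessian}
Let $\epsilon=\sup_{\tvec\in\Bset}\norm{\nabla^2\Lambda(\tvec)-\mathbf I_d}$ and $\delta=\epsilon R$.
Then $\tau\delta\to0$, so that $\delta\to0$ and $\epsilon\to0$.
For $\tvec\in\Bset$,
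\begin{equation}\label{eqn:taylor}
\norm{\nabla\Lambda(\tvec)-\tvec}\le\delta,\qquad
\big|\Lambda(\tvec)-\tfrac12\norm{\tvec}^2\big|\le\tfrac12\epsilon\norm{\tvec}^2.
\end{equation}
\end{lemma}

\subsection{Oracle estimators and LLA solutions}

The oracle estimator $\hat\bvec_k^{\oracle}$ minimizes $\ell_n$ over the vectors that are feasible in model $k$ and vanish off $\Jset$.
Thus $\hat\bvec_k^{\oracle}=\bvec(\hat\tvec_k)$, where $\hat\tvec_k$ minimizes $F$ on $\Lset_k$.
If $\Lambda$ were exactly quadratic, $\hat\tvec_k$ would be $\Pi_k\Zvec$.

\begin{lemma}\label{lem:projection}
If $\norm{\Zvec}\le R/2$, then for $k=0,a$ the minimizer $\hat\tvec_k$ exists, is unique, lies in $\Bset$, and satisfies $\norm{\hat\tvec_k-\Pi_k\Zvec}\le\delta$.
\end{lemma}

The next lemma is the strong oracle property.
It holds because one LLA step sends every point within $a_0\lambda$ of $\bvec^*$ to the oracle estimator.

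\begin{lemma}\label{lem:lla}
The event $\Eset=\{\norm{\Zvec}\le R/2,\ \norm{\nabla\ell_n(\bvec^*)}_{\max}\le\lambda_0/2\}$ has probability tending to $1$.
On $\Eset$, for $k=0,a$, we have $\hat\bvec_k^{(q)}=\hat\bvec_k^{\oracle}$ for all $q\ge1$, and $\hat\Jset_k=\Jset$.
\end{lemma}

\section{Asymptotic Results for the Test Statistics}\label{sec:asymptotics}

\subsection{Reduction to a single distance}

Let $D=\dist(\Zvec,\Lset_0)$.
Let $\mathcal V$ be the $r$-dimensional linear subspace normal to $\Lset_0$, and let $\bm P$ be the orthogonal projector onto $\mathcal V$.
Then
\begin{equation}\label{eqn:W}
D=\norm{\Wvec},\qquad \Wvec:=\Zvec-\Pi_0\Zvec=\bm P\Zvec+\bm\mu,
\end{equation}
where $\bm\mu=-\Pi_0\bm0\in\mathcal V$ and $\norm{\bm\mu}^2=\nu_n$.
It follows that $\E D^2=r+\nu_n=O(r)$.
For each statistic $T$, let $T^*$ be the same statistic with $\phi^*$ in place of $\hat\phi$.

\begin{lemma}\label{lem:distance}
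Each of $T_W^*$, $T_S^*$, and $T_L^*$ equals $D^2+o_p(\sqrt r)$.
\end{lemma}

Let $\chi^2(r,\nu_n)$ be a chi-square variable with $r$ degrees of freedom and noncentrality $\nu_n$, and define the standardization
\[
\sigma_n(x)=\frac{x-r-\nu_n}{2\sqrt r}.
\]
Call a subsequence of sample sizes \emph{regular} if, along it, $\nu_n/r$ converges and $r$ is either constant or tends to infinity.
By \eqref{eqn:nu}, every subsequence contains a regular one.

\begin{lemma}\label{lem:law}
Along any regular subsequence, $\sigma_n(D^2)$ and $\sigma_n(\chi^2(r,\nu_n))$ converge in distribution to a common limit with a continuous distribution function.
\end{lemma}

\subsection{The chi-square approximation}

These two lemmas give the main result.

\begin{thm}\label{thm:main}
Assume \eqref{eqn:penalty}, \eqref{eqn:regime}, \emph{\ref{A3}}--\emph{\ref{A10}}, and \eqref{eqn:tuning}, and suppose that
\begin{equation}\label{eqn:phi}
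\sqrt r\,(\hat\phi-\phi^*)=o_p(1).
\end{equation}
Then each statistic $T\in\{T_W,T_S,T_L\}$, evaluated at the two-step LLA solutions, satisfies
\begin{equation}\label{eqn:main}
\sup_x\big|\Pr(T\le x)-\Pr(\chi^2(r,\nu_n)\le x)\big|\to0.
\end{equation}
\end{thm}

For bounded $r$, condition \eqref{eqn:phi} is plain consistency.
For any $r$, it is trivial in logistic and Poisson regression, where $\hat\phi=\phi^*=1$, and it holds for the residual mean square in linear regression (Appendix \ref{sec:dispersion}).
The rate in \eqref{eqn:phi} cannot be relaxed.

\begin{prop}\label{prop:sharp}
Under the other hypotheses of Theorem \ref{thm:main}, let $\hat\phi$ be a nonrandom sequence tending to $\phi^*$.
Then \eqref{eqn:main} holds if and only if $\sqrt r(\hat\phi-\phi^*)\to0$.
\end{prop}

\begin{remark}
Theorem 5.2 of \citet{Jacobson2024} asserts \eqref{eqn:main} for every consistent $\hat\phi$, and Appendix \ref{sec:dispersion} gives an explicit counterexample with $r\to\infty$.
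The gap is at the end of the proof of Lemma 5.2 there.
An error of order $o_p(r)$ is discarded on the ground that $\Pr(|\chi^2(r,\nu_n)-x|\le\eta r)$ is small for small $\eta$.
This is needed uniformly in $x$, but at $x=r+\nu_n$ the probability tends to $1$ as $r\to\infty$.
Up to that step, the argument places $\Pr(T\le x)$ between $\Pr(\chi^2(r,\nu_n)\le x\pm\eta r)\pm o(1)$ for each $\eta>0$.
That weaker statement does hold for every consistent $\hat\phi$: apply Theorem \ref{thm:main} to $T^*$ and note that $T=T^*+o_p(r)$.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

In a canonical GLM, the smoothness condition that makes the loss nearly quadratic also makes the distance from the score to the null hypothesis behave as it would for a Gaussian score.
Using \ref{A6} for both purposes removes the Berry--Esseen theorem and condition \eqref{A11} from the proof.
Viewing the statistics as squared distances removes the Lagrange multipliers and the three separate expansions.
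The distributional step gives no rate of convergence, and it relies on \eqref{eqn:cgf}, so it does not apply as it stands to misspecified models or to general convex losses.

\begin{thebibliography}{99}\small

\bibitem[Bach(2010)]{Bach2010}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414.

\bibitem[Bentkus(2005)]{Bentkus2005}
Bentkus, V. (2005). A Lyapunov-type bound in $\reals^d$. \emph{Theory of Probability and Its Applications}, 49:311--323.

\bibitem[Curtiss(1942)]{Curtiss1942}
Curtiss, J. H. (1942). A note on the theory of moment generating functions. \emph{Annals of Mathematical Statistics}, 13:430--433.

\bibitem[Fan et~al.(2014)]{Fan2014}
Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Annals of Statistics}, 42:819--849.

\bibitem[Ham et~al.(2026)]{Ham2026}
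Ham, D., Yu, M., and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

\bibitem[Hsu et~al.(2012)]{Hsu2012}
Hsu, D., Kakade, S. M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17(52):1--6.

\bibitem[Huang and Zhang(2012)]{Huang2012}
Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. \emph{Journal of Machine Learning Research}, 13:1839--1864.

\bibitem[Jacobson(2024)]{Jacobson2024}
Jacobson, T. (2024). Strong oracle guarantees for partial penalized tests of high dimensional generalized linear models. arXiv:2408.00270. All references are to the version of August 2024.

\bibitem[Jacobson et~al.(2026)]{Jacobson2026}
Jacobson, T., Ham, D., and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

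\bibitem[Mukherjea et~al.(2006)]{Mukherjea2006}
Mukherjea, A., Rao, M., and Suen, S. (2006). A note on moment generating functions. \emph{Statistics \& Probability Letters}, 76:1185--1189.

\bibitem[Naumov et~al.(2026)]{Naumov2026}
Naumov, A., Samsonov, S., Spokoiny, V., and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

\bibitem[Negahban et~al.(2012)]{Negahban2012}
Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statistical Science}, 27:538--557.

\bibitem[Portnoy(1988)]{Portnoy1988}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics}, 16:356--366.

\bibitem[Shi et~al.(2019)]{Shi2019}
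Shi, C., Song, R., Chen, Z., and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. \emph{Annals of Statistics}, 47:2671--2703.

\bibitem[Spokoiny(2012)]{Spokoiny2012}
Spokoiny, V. (2012). Penalized maximum likelihood estimation and effective dimension. arXiv:1205.0498.

\bibitem[Spokoiny(2023)]{Spokoiny2023}
Spokoiny, V. (2023). Concentration of a high dimensional sub-gaussian vector. arXiv:2305.07885.

\bibitem[Spokoiny and Zhilova(2013)]{Spokoiny2013}
Spokoiny, V. and Zhilova, M. (2013). Sharp deviation bounds for quadratic forms. \emph{Mathematical Methods of Statistics}, 22:100--113.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW1996}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Zou and Li(2008)]{Zou2008}
Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Annals of Statistics}, 36:1509--1533.

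\end{thebibliography}

\appendix

\section{Theoretical Proofs}\label{sec:proofs}

We use two standard results in the following forms.
\begin{itemize}
\item \emph{Bernstein's inequality} \citep[Lemma 2.2.11]{vdVW1996}.
If $e_1,\dots,e_n$ are independent and centered, and $\E|e_i|^l\le l!\,M^{l-2}v_0/2$ for all integers $l\ge2$, then for $\vvec\in\reals^n$ and $x>0$,
\[
\Pr(|\vvec'\bm e|>x)\le2\exp\left\{-\frac{x^2}{2v_0\norm{\vvec}^2+2M\norm{\vvec}_{\max}\,x}\right\}.
\]
\item \emph{The continuity theorem} \citep{Curtiss1942, Mukherjea2006}.
If the moment generating functions of real random variables $\xi_n$ and $\xi$ are finite on a nonempty open interval, and $\E e^{z\xi_n}\to\E e^{z\xi}$ there, then $\xi_n\to\xi$ in distribution.
The interval need not contain $0$.
(To reduce to the case where it does, reweight the laws by $e^{z_0x}$ for a point $z_0$ of the interval, and test against $f(x)e^{-z_0x}$ with $f$ continuous and compactly supported.)
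\end{itemize}

\subsection{Proofs of the strong oracle results}

\begin{proof}[Proof of Lemma \ref{lem:hessian}]
Let $\tvec\in\Bset$, put $\Dvec=\bvec(\tvec)-\bvec^*$, and let $\vvec\in\reals^d$ be a unit vector.
By the mean value theorem and \ref{A6}, for some $\bar\bvec\in\mathcal N_0$,
\[
\big|\vvec'\{\nabla^2_{\Jset}\ell_n(\bvec(\tvec))-\bm K_n\}\vvec\big|
=\Big|\sum_{j\in\Jset}\Delta_j\,\frac1n\sum_{i=1}^nx_{ij}\,b'''(\xvec_i'\bar\bvec)(\xvec_{i,\Jset}'\vvec)^2\Big|
\le B_0\sqrt d\,\norm{\Dvec}.
\]
Since $\norm{\Dvec}=O(R/\sqrt n)$ and $\norm{\bm K_n^{-1}}=O(1)$, we get $\epsilon=O(R\sqrt{d/n})$.
Hence $\tau\delta=O(R^3/\sqrt n)\to0$.
The bounds \eqref{eqn:taylor} follow from Taylor's formula at $\bm0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:projection}]
Consider the projected gradient step
\[
\Phi(\tvec)=\Pi_k\{\tvec-\nabla F(\tvec)\}=\Pi_k\{\Zvec+\tvec-\nabla\Lambda(\tvec)\}.
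\]
The map $\Pi_k$ is $1$-Lipschitz.
By Lemma \ref{lem:hessian}, $\Phi$ is therefore $\epsilon$-Lipschitz on $\Bset$, and $\norm{\Phi(\tvec)-\Pi_k\Zvec}\le\delta$ there.
Also $\norm{\Pi_k\Zvec}\le\sqrt{\nu_n}+R/2\le R-\delta$, because $\nu_n=O(r)=o(R^2)$.
So $\Phi$ is a contraction of $\Bset$ into itself, and it has a fixed point $\hat\tvec_k$ within $\delta$ of $\Pi_k\Zvec$.
The fixed point equation says that $\hat\tvec_k\in\Lset_k$ and that $\nabla F(\hat\tvec_k)$ is normal to $\Lset_k$.
As $F$ is strictly convex, $\hat\tvec_k$ is its unique minimizer on $\Lset_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lla}]
\textbf{Part 1: the event.}
Expanding the exponential in \ref{A8} gives the moment condition of Bernstein's inequality.
By \ref{A7} and the choice of $A$,
\[
\Pr(|\xmat_j'\bm e|>n\lambda_0/2)\le2\exp\left\{-\frac{A^2\log p}{8B_1v_0+4AB_2M}\right\}\le\frac2{p^2}.
\]
Since $\nabla\ell_n(\bvec^*)=-\xmat'\bm e/n$ and $\E\norm{\Zvec}^2=d$, we have $\Pr(\Eset^c)\le2/p+4/\tau^2\to0$.
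Assume from now on that $\Eset$ occurs.

\medskip\noindent\textbf{Part 2: the lasso.}
The lasso objective is coercive, because $\ell_n$ is convex and $\norm{\nabla\ell_n(\bvec^*)}_{\max}\le\lambda_{\lasso}/2$.
Let $\bvec^*+\uvec$ be any minimizer.
Its optimality condition gives $\uvec'\nabla\ell_n(\bvec^*+\uvec)\le\lambda_{\lasso}(\norm{\uvec_{\Aset}}_1-\norm{\uvec_{\Aset^c}}_1)$, so
\[
0\le Q:=\uvec'\{\nabla\ell_n(\bvec^*+\uvec)-\nabla\ell_n(\bvec^*)\}
\le\tfrac12\lambda_{\lasso}\big(3\norm{\uvec_{\Aset}}_1-\norm{\uvec_{\Aset^c}}_1\big).
\]
Thus \ref{A9} applies to $\uvec$, and $K|\xvec_i'\uvec|\le\eta:=4K\norm{\xmat}_{\max}\sqrt{\tilde s}\,\norm{\uvec}$ for all $i$.
By \ref{A10}, $\log b''$ is $K$-Lipschitz.
Using also $e^\eta\ge1+\eta$, we obtain
\[
Q=\int_0^1\uvec'\nabla^2\ell_n(\bvec^*+x\uvec)\uvec\,dx
\ge\kappa\norm{\uvec}^2\int_0^1e^{-\eta x}\,dx\ge\frac{\kappa\norm{\uvec}^2}{1+\eta}.
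\]
The two bounds on $Q$ and \eqref{eqn:tuning} give
\[
\kappa\norm{\uvec}\le\tfrac32\sqrt{\tilde s}\,\lambda_{\lasso}(1+\eta)\le\tfrac3{10}\kappa a_0\lambda+\tfrac3{10}\kappa\norm{\uvec}.
\]
Hence $\norm{\hat\bvec^{\lasso}-\bvec^*}\le a_0\lambda$.

\medskip\noindent\textbf{Part 3: the LLA steps.}
Write $\bvec^\circ=\hat\bvec_k^{\oracle}$ and $\Dvec=\bvec^\circ-\bvec^*$.
By Lemma \ref{lem:projection} and \eqref{eqn:tau}, $\norm{\Dvec}=O(R/\sqrt n)$ is both $o(\lambda)$ and $o(1)$.
A second order Taylor expansion of $\nabla_j\ell_n$ and \ref{A6} give
\[
\max_{j\notin\Jset}|\nabla_j\ell_n(\bvec^\circ)|\le\tfrac12\lambda_0+O(\norm{\Dvec})+\tfrac12B_0\norm{\Dvec}^2.
\]
By \ref{A5} the right side is $o(\lambda)$, and so it is less than $a_1\lambda$.

Suppose that the current iterate is within $a_0\lambda$ of $\bvec^*$.
By \ref{A3} and \eqref{eqn:penalty}, its weights satisfy $w_j=0$ for $j\in\Sset$ and $w_j\ge a_1\lambda$ for $j\notin\Jset$.
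For any feasible $\bvec$, the first order condition of the oracle problem gives $\nabla_{\Jset}\ell_n(\bvec^\circ)'(\bvec-\bvec^\circ)_{\Jset}=0$.
Hence, by convexity,
\[
\ell_n(\bvec)+\sum_{j\notin\Mset}w_j|\beta_j|\ge\ell_n(\bvec^\circ)+\sum_{j\notin\Jset}\big(a_1\lambda-|\nabla_j\ell_n(\bvec^\circ)|\big)|\beta_j|.
\]
The left side equals $\ell_n(\bvec^\circ)$ at $\bvec^\circ$.
So $\bvec^\circ$ minimizes \eqref{eqn:lla}, and any minimizer vanishes off $\Jset$ and therefore equals $\bvec^\circ$.
Both $\hat\bvec^{\lasso}$ and $\bvec^\circ$ are within $a_0\lambda$ of $\bvec^*$, so all iterates with $q\ge1$ equal $\bvec^\circ$.
Finally, $|\beta_j^\circ|>a\lambda$ for $j\in\Sset$, so $\hat\Jset_k=\Jset$.
\end{proof}

\subsection{Proofs of the asymptotic results}

\begin{proof}[Proof of Lemma \ref{lem:distance}]
On $\Eset$, Lemma \ref{lem:lla} and the change of variables give
\begin{align*}
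T_W^*&=\min_{\tvec\in\Lset_0}\,(\hat\tvec_a-\tvec)'\,\nabla^2\Lambda(\hat\tvec_a)\,(\hat\tvec_a-\tvec),\\
T_S^*&=\nabla F(\hat\tvec_0)'\,\{\nabla^2\Lambda(\hat\tvec_0)\}^{-1}\,\nabla F(\hat\tvec_0),\\
T_L^*&=2\{F(\hat\tvec_0)-F(\hat\tvec_a)\}=(\hat\tvec_a-\hat\tvec_0)'\,\nabla^2\Lambda(\bar\tvec)\,(\hat\tvec_a-\hat\tvec_0)
\end{align*}
for some $\bar\tvec\in\Bset$.
The first line uses \eqref{eqn:gls}, and the third uses Taylor's theorem with $\nabla F(\hat\tvec_a)=\bm0$.
The three matrices have eigenvalues $1+O(\epsilon)$.
The square roots of the statistics are therefore $1+O(\epsilon)$ times
\[
\dist(\hat\tvec_a,\Lset_0),\qquad\norm{\Zvec-\nabla\Lambda(\hat\tvec_0)},\qquad\norm{\hat\tvec_a-\hat\tvec_0},
\]
respectively.
By Lemma \ref{lem:projection} and \eqref{eqn:taylor}, each of these is within $2\delta$ of $D=\norm{\Zvec-\Pi_0\Zvec}$.
Also $D\le\norm{\Zvec}+\sqrt{\nu_n}\le R$, so $\epsilon D\le\delta$.
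Thus $\sqrt{T^*}=D+O(\delta)$ on $\Eset$.
The lemma follows by squaring, since $D=O_p(\sqrt r)$, $\delta\to0$, and $\Pr(\Eset)\to1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:law}]
Fix $z\in(0,1/4)$ and put
\[
\omega=z/\sqrt r,\qquad\rho=\tau r^{1/4}\le R,\qquad\Gset=\{D\le2\tau\sqrt r\}.
\]
Since $\E D^2=O(r)$, we have $\Pr(\Gset)\to1$.
Let $\Uvec\sim N(\bm0,\omega\bm P)$ be a Gaussian vector in $\mathcal V$, independent of the data.
We evaluate
\[
I_n=\E\big[e^{\Uvec'\Wvec};\ \norm{\Uvec}\le\rho,\ \Gset\big]
\]
in both orders of integration.

\medskip\noindent\textbf{Part 1: integrating over $\Uvec$ first.}
For fixed $\bm w\in\mathcal V$, completing the square gives
\[
\E\big[e^{\Uvec'\bm w};\ \norm{\Uvec}\le\rho\big]=e^{\omega\norm{\bm w}^2/2}\Pr(\norm{\Uvec+\omega\bm w}\le\rho).
\]
If $\norm{\bm w}\le2\tau\sqrt r$, then $\norm{\omega\bm w}\le\tau/2\le\rho/2$.
Since $\E\norm{\Uvec}^2=z\sqrt r=o(\rho^2)$, the probability on the right tends to $1$ uniformly over such $\bm w$.
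Therefore
\begin{equation}\label{eqn:first}
I_n\simeq\E\big[e^{\omega D^2/2};\ \Gset\big].
\end{equation}

\medskip\noindent\textbf{Part 2: integrating over the data first.}
Fix $\uvec\in\mathcal V$ with $\norm{\uvec}\le\rho$.
Then $\uvec'\Wvec=\uvec'\Zvec+\uvec'\bm\mu$, and $\Pr_{\uvec}$ has density $e^{\uvec'\Zvec-\Lambda(\uvec)}$, so
\[
\E\big[e^{\uvec'\Wvec};\ \Gset\big]=e^{\Lambda(\uvec)+\uvec'\bm\mu}\,{\Pr}_{\uvec}(\Gset).
\]
By Lemma \ref{lem:hessian}, $|\Lambda(\uvec)-\norm{\uvec}^2/2|\le\epsilon\rho^2\le\tau\delta\to0$.
By the same lemma and \eqref{eqn:cgf}, the vector $\Wvec-\uvec=\bm P(\Zvec-\uvec)+\bm\mu$ satisfies
\[
\E_{\uvec}\norm{\Wvec-\uvec}^2\le(\delta+\sqrt{\nu_n})^2+(1+\epsilon)r=O(r).
\]
As $\norm{\uvec}\le\tau\sqrt r$, Markov's inequality gives $\Pr_{\uvec}(\Gset^c)=O(\tau^{-2})$, uniformly in $\uvec$.
We now integrate over $\Uvec$ and complete the square again:
\[
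I_n\simeq\E\big[e^{\norm{\Uvec}^2/2+\Uvec'\bm\mu};\ \norm{\Uvec}\le\rho\big]
=(1-\omega)^{-r/2}e^{\tilde\omega\nu_n/2}\,\Pr(\norm{\tilde\Uvec}\le\rho),
\]
where $\tilde\omega=\omega/(1-\omega)$ and $\tilde\Uvec\sim N(\tilde\omega\bm\mu,\tilde\omega\bm P)$.
The last probability tends to $1$, because $\E\norm{\tilde\Uvec}^2=\tilde\omega^2\nu_n+\tilde\omega r=O(\sqrt r)=o(\rho^2)$.
The factor before it is the noncentral chi-square moment generating function at $\omega/2$.
Therefore
\begin{equation}\label{eqn:second}
I_n\simeq\E e^{\omega\chi^2(r,\nu_n)/2}.
\end{equation}

\medskip\noindent\textbf{Part 3: the limit.}
Write $\xi_n=\sigma_n(\chi^2(r,\nu_n))$.
Multiplying \eqref{eqn:first} and \eqref{eqn:second} by $e^{-\omega(r+\nu_n)/2}$ shows that, for every $z\in(0,1/4)$,
\[
\E\big[e^{z\sigma_n(D^2)}\,\big|\,\Gset\big]\simeq\E e^{z\xi_n}
=\exp\left\{-\frac r2\big(\log(1-\omega)+\omega\big)+\frac{\nu_n\omega^2}{2(1-\omega)}\right\}.
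\]
Take a regular subsequence, with $\nu_n/r\to\gamma$.
The right side tends to $\E e^{z\xi}$, where $\xi=\{\chi^2(r,\gamma r)-r-\gamma r\}/(2\sqrt r)$ if $r$ is constant, and $\xi\sim N(0,\frac12+\gamma)$ if $r\to\infty$.
In both cases $\xi$ has a continuous distribution function.
By the continuity theorem, the law of $\xi_n$ and the conditional law of $\sigma_n(D^2)$ given $\Gset$ both converge to the law of $\xi$.
The conditioning can be dropped because $\Pr(\Gset)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:distance}, $T^*=D^2+o_p(\sqrt r)=O_p(r)$.
By \eqref{eqn:phi}, $\phi^*/\hat\phi=1+o_p(r^{-1/2})$.
Hence $T=(\phi^*/\hat\phi)T^*=D^2+o_p(\sqrt r)$, that is, $\sigma_n(T)=\sigma_n(D^2)+o_p(1)$.
Along a regular subsequence, Lemma \ref{lem:law} and Slutsky's theorem show that $\sigma_n(T)$ and $\sigma_n(\chi^2(r,\nu_n))$ have the same continuous limit law.
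By P\'olya's theorem their distribution functions converge uniformly.
Since $\sigma_n$ is increasing and affine, \eqref{eqn:main} holds along that subsequence.
Every subsequence contains a regular one, so \eqref{eqn:main} holds.
\end{proof}

\section{Discussion of the Dispersion Condition}\label{sec:dispersion}

Nothing in this appendix is used in the proof of Theorem \ref{thm:main}.

\subsection{Sharpness}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Sufficiency is Theorem \ref{thm:main}.
For necessity, put $g_n=\phi^*/\hat\phi\to1$, so that
\[
\sigma_n(T)=g_n\sigma_n(T^*)+c_n,\qquad c_n=(g_n-1)\frac{r+\nu_n}{2\sqrt r}.
\]
Along a regular subsequence, $g_n\sigma_n(T^*)$ converges in distribution to the limit in Lemma \ref{lem:law}.
If \eqref{eqn:main} holds, then $\sigma_n(T)$ has the same limit.
The constants $c_n$ are then bounded, by tightness, and they tend to $0$, because no probability law on $\reals$ equals a nontrivial translate of itself.
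Hence $c_n\to0$ along the whole sequence, and $\sqrt r\,|g_n-1|\le2|c_n|\to0$.
\end{proof}

For an explicit counterexample to the uncorrected statement, take the Gaussian linear model with $\phi^*=1$, $p=n$, and $x_{ij}=\cos(2\pi ij/n)+\sin(2\pi ij/n)$.
Then $\xmat'\xmat=n\mathbf I_n$ and $\norm{\xmat}_{\max}\le\sqrt2$.
Let $m=r=\lfloor n^{1/4}\rfloor$, $\Cmat=\mathbf I_r$, and $\bm t=\bm0$, and let $\bvec^*$ be the $(m+1)$th coordinate vector, so that $\mathrm H_0$ is true.
Use any folded-concave penalty satisfying \eqref{eqn:penalty}, with $\lambda=n^{-1/4}$ and $\lambda_{\lasso}=\lambda_0$.
Here $\nabla^2\ell_n=\mathbf I_n$, $b'''=0$, $\bm h_n=\bm0$, and $\kappa=\tilde s=1$.
So the original conditions (A1)--(A10) hold for large $n$, as do \eqref{eqn:regime} and \eqref{eqn:tuning}.
The expression in \eqref{A11} is at most $r^{1/4}(2d)^{3/2}/\sqrt n=O(n^{-1/16})$.
The estimator $\hat\phi=(1+r^{-1/4})^{-1}$ is consistent.
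However, $T^*=r+O_p(\sqrt r)$, and so
\[
T=(1+r^{-1/4})T^*=r+r^{3/4}+O_p(\sqrt r).
\]
The supremum in \eqref{eqn:main} thus tends to $1$.
At any fixed level, each of the three tests rejects the true null hypothesis with probability tending to $1$.

\subsection{The residual mean square}

In the Gaussian linear model, \citet[Appendix A.3]{Jacobson2024} estimates $\phi^*$ by
\[
\hat\phi_k=\frac{\norm{\bm y-\xmat\hat\bvec_k}^2}{n-|\hat\Jset_k|-1},\qquad k=0,a.
\]
In this model $F(\tvec)=\norm{\tvec}^2/2-\tvec'\Zvec$.
On $\Eset$, Lemmas \ref{lem:projection} and \ref{lem:lla} give $|\hat\Jset_k|=d$ and
\[
\norm{\bm y-\xmat\hat\bvec_k}^2=\norm{\bm e}^2+2\phi^*F(\hat\tvec_k),\qquad|F(\hat\tvec_k)|\le R^2=o(n^{1/3}).
\]
Since $\norm{\bm e}^2=n\phi^*+O_p(\sqrt n)$, we obtain $\hat\phi_k-\phi^*=O_p(n^{-1/2})$.
As $r=o(n)$, both estimators satisfy \eqref{eqn:phi}.

\end{document}
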